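# Finite state automata attaining the absolute maximum of stochastic interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Infomax favours networks that are predictable as a whole while each single unit is unpredictable. We ask when both goals can be met perfectly, with every unit judged against its complete history. The internal stochastic interaction of $n$ units with $m$ states is then at most $n\ln m$. Equality holds exactly for deterministic automata in which each unit by itself is an independent uniform sequence. For every irreducible finite Markov input with algebraic transition probabilities, we characterize when this value is attained for some, or equivalently all large, $n$. The answer is a local-global principle: each real, complex or $p$-adic place of the field of transition probabilities imposes one explicit condition, and there is no other obstruction. All borderline cases are included, and for rational inputs the criterion is decidable. When it holds, any prescribed finite automaton, in a recurrent regime, is simulated by some maximizer. We also exhibit an input for which a recurrent network attains the maximum, although no function of finitely many input symbols is even a single fair bit.

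## 1 Introduction

Cortical cells fire irregularly when recorded one at a time, yet groups of them can repeat precisely timed patterns (Abeles, 1991). How far can these two properties go together? A natural measure is the multi-information rate of jointly stationary processes,

$$\sum_{\nu=1}^N h(X^\nu)-h(X^1,\dots,X^N), \tag{1}$$

where $h$ denotes the entropy rate. It is large if the past of a unit says little about its future, while the past of the ensemble says much.

Ay (2001) studied the version of (1) in which each unit is predicted from its last state alone, under the name *stochastic interaction*. Its maximization, *Temporal Infomax*, carries the principle of Linsker (1988) over to recurrent networks. Ay & Wennekers (2003) bounded the number of successors of a state in a local maximizer. Wennekers & Ay (2005) extended this bound to networks driven by an input. Their simulations produced nearly deterministic finite state automata whose single units look random.

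Section 3.7 of the latter work leaves two matters open. First, the units are random only for a one-step predictor, and in one of the optimal systems two steps already predict them. Second, the input visibly affects which automata reach the upper bound, but no general law was found. For static distributions, Ay & Knauf (2006) determined when multi-information reaches its upper bound.

Here we settle the dynamical question, with complete histories, for all irreducible Markov inputs with algebraic probabilities. The answer depends on arithmetic. For example, a memoryless input with rational probabilities $c_b/D$ in lowest terms admits a binary network at the upper bound if and only if three conditions hold: no probability exceeds $1/2$, the denominator $D$ is even, and no prime divides all but one of the $c_b$.

The theorem also characterizes, among these sources, those from which a stationary finite automaton can produce exactly fair digits, *one in every time step*. Known extraction methods relax one of these requirements. The exact procedures of von Neumann (1951), Elias (1972) and Blum (1986) have random waiting times, as do the automata of Mossel & Peres (2005). Fixed-rate procedures limited only by entropy are approximate (Vembu & Verdú, 1995).

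The closest exact results concern codes with a finite window. Del Junco et al. (1981), Boyle & Tuncel (1984), Smorodinsky (1984) and Keller (1991) examined whether such a code between memoryless sources forces the target to be a merger of source symbols. Yu & Tan (2019) raised the analogous question for blocks. Arithmetic restrictions on exact simulation appear in Keller (1991) and Feldman et al. (1993). The case of a measure of maximal entropy $\ln m$ is classical (Marcus, 1979; Adler et al., 1983). We know of no earlier necessary and sufficient criterion for automata.

Section 2 fixes the setting, and section 3 presents examples. Section 4 states the results, which are discussed in section 5. The proofs are in the appendix.

## 2 Temporal Infomax with Complete Histories

The *periphery* is an irreducible Markov chain $(A_t)$ on a finite set $\Omega_\partial$, with transition probabilities $P_{ab}$ and stationary distribution $\mu$. The *interior* consists of $n$ units with states in $\mathbb Z_m$, $m\ge2$. Its state at time $t$ is $Z_t=(Z^1_t,\dots,Z^n_t)$. A *system* is a pair $(p,K')$, where $K'$ is a Markov kernel and $p$ is a stationary distribution of

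$$K(z',b\,|\,z,a)=K'(z'\,|\,z,a)\,P_{ab}. \tag{2}$$

Its internal interaction at depth $k$ is

$$I_k=\sum_{\nu=1}^n H(Z^\nu_k\,|\,Z^\nu_0,\dots,Z^\nu_{k-1})-H(Z_1\,|\,Z_0,A_0). \tag{3}$$

For $k=1$ this is the quantity $I(p,K')$ of Wennekers & Ay (2005). At a fixed depth, the bound $I_k\le n\ln m$ can be reached without using the input: a shift register with $n>k$ units that runs through a de Bruijn cycle of order $n$ attains it. We therefore pass to the decreasing limit

$$I_\infty=\sum_{\nu=1}^n h(Z^\nu)-H(Z_1\,|\,Z_0,A_0)\le n\ln m. \tag{4}$$

The rate (1) of the whole network differs from $I_\infty$ by a constant that depends only on the periphery.

We call a system *perfect* if equality holds in (4). Equivalently, it has the following two properties.

1. The kernel $K'$ is deterministic on the support of $p$.
2. Each process $Z^\nu$ is *fair*, that is, independent in time and uniform on $\mathbb Z_m$.

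A perfect system is thus a finite state automaton that maximizes all the $I_k$ at once. Deterministic kernels are parallel, so it does not matter whether the units are required to update independently. Since $I_\infty$ is upper semicontinuous on the compact set of systems, its maximum is strictly below $n\ln m$ whenever no system is perfect.

## 3 Examples for perfectly interacting systems

All units in this section are binary.

### 3.1 A perfect system with three units

Let the input be memoryless with probabilities $3/12$, $4/12$ and $5/12$. No set of symbols has probability $1/2$. Consider the following automaton with states $q\in\{2,3,4,6\}$. Each entry lists the next state $q'$ and an output bit $y$.

| $q$ | symbol $3/12$ | symbol $4/12$ | symbol $5/12$ |
|---|---|---|---|
| 2 | (6,0) | (3,1) | (3,1) |
| 3 | (4,1) | (2,0) | (4,1) |
| 4 | (2,1) | (6,1) | (6,1) |
| 6 | (3,0) | (4,0) | (6,0) |

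If $q$ has probability $q/15$, then each pair $(q',y)$ has probability $q'/30$. For instance, $(6,0)$ has probability $(2\cdot3+6\cdot5)/180=6/30$. So the distribution is stationary, and $y$ is fair and independent of the next state.

Encode the state by two bits $c_2,c_3$, and let three units hold $y$, $y+c_2$ and $y+c_3$. Each unit is masked by a bit that has no influence on the future. All three are therefore fair, and $I_\infty=3\ln2$.

### 3.2 Peripheries without perfect systems

The memoryless input $(4/10,3/10,3/10)$ carries more than one bit in every symbol. Nevertheless, it admits no perfect system of any size.

To see why, note that each of the $2^L$ output words of length $L$ must have probability $2^{-L}$, which is prime to 3. So each needs a contribution from an input word whose probability contains only a bounded power of 3. Such input words consist almost entirely of the first symbol, and there are only polynomially many of them.

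The input $\big((3-\sqrt2)/8,\ (2+\sqrt2)/8,\ 3/8\big)$ fails for another reason. An automaton that works for it would also work after $\sqrt2$ is replaced by $-\sqrt2$. The first symbol then has probability above $1/2$, and its long repetitions would make some output word too likely.

### 3.3 Recurrent versus feedforward systems

Consider the periphery

$$P=\begin{pmatrix}2/5&3/10&3/10\\ 1/2&1/4&1/4\\ 1/2&1/4&1/4\end{pmatrix},\qquad \mu=\tfrac1{11}(5,3,3). \tag{5}$$

Modulo 3, the word that stays in the first state has probability 1, and every other word has probability 0. Thus any event that depends on finitely many inputs has probability congruent to 0 or 1, whereas $1/2\equiv2$. No deterministic feedforward circuit with a finite input window can produce even one fair bit from (5). We show in section 4.2 that a perfect recurrent system exists all the same.

## 4 Analytical Results

### 4.1 Local conditions on the periphery

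Assume that the $P_{ab}$ are algebraic, and let $F\subset\mathbb R$ be the number field they generate. Put $R=mP$. An *edge* is a pair $(a,b)$ with $P_{ab}>0$, and a *cycle* is a closed path. The weight $R(w)$ of a path $w$ is the product of the entries of $R$ along it.

An infinite place $v$ of $F$ is given by an embedding $\tau:F\to\mathbb C$, with $|x|_v=|\tau x|$. A finite place is given by a prime ideal, and the normalization of its absolute value will not matter. For $F=\mathbb Q$, the finite places are the $\ell$-adic absolute values.

Call an embedding $\tau$ *stochastic* if all entries of $\tau P$ are real and non-negative. Let $\Pi$ be the set of these embeddings, regarded as real places. It contains the identity. For any place $v$ and $s\ge0$, define

$$\rho_v(s)=\text{spectral radius of }\big(|R_{ab}|_v^{\,s}\big)_{a,b}, \tag{6}$$

where zero entries remain zero. Up to normalization, $\ln\rho_v(s)$ is a Rényi entropy rate measured at $v$. We consider the following conditions.

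- **(C0)** $R(\gamma)=1$ for every cycle $\gamma$.
- **(C1)** $\tau R(\gamma)\le1$ for every $\tau\in\Pi$ and every cycle $\gamma$.
- **(C2)** $\rho_v(s)>m$ for every infinite place $v\notin\Pi$ and all $s\in[0,1]$.
- **(C3)** $\rho_v(s)>m$ for every finite place $v$ and all $s\in[0,\infty)$.

Condition (C0) describes the measures of maximal entropy on graphs of entropy $\ln m$. Equality is allowed in (C1), and in (C3) the radius may tend to $m$ as $s\to\infty$. The latter happens in section 3.1 at the prime 5, and for (5) at the prime 3.

### 4.2 Theorems

**THEOREM 4.1.** *Let the periphery be an irreducible finite Markov chain with algebraic transition probabilities, and let $m\ge2$. The following are equivalent.*

*(a) There is a perfect system with $n$ internal units for some $n\ge1$.*

*(b) There is a perfect system with $n$ internal units for all sufficiently large $n$.*

*(c) Some deterministic finite automaton driven by the periphery has a stationary regime in which a function of its state is a fair $\mathbb Z_m$-valued process.*

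*(d) Either (C0) holds, or (C1), (C2) and (C3) all hold.*

*For rational transition probabilities, condition (d) is decidable.*

As an application, take the periphery (5). All entries of $R$ are at most 1, so (C1) holds, and (C2) is void. The lower right $2\times2$ block of $R$ has entries $1/2$, whose absolute value is at least 1 at every prime. An irreducible matrix has larger spectral radius than its proper principal submatrices, so (C3) holds. Hence (5) admits a perfect system.

**COROLLARY 4.2.** *Let the input be memoryless with probabilities $c_b/D$, where the $c_b$ are positive integers with greatest common divisor 1. A perfect system of binary units exists if and only if (i) all $c_b\le D/2$, (ii) $D$ is even, and (iii) no prime divides all but one of the $c_b$.*

The next statement shows that perfection does not restrict what a network can compute.

**COROLLARY 4.3.** *Let the periphery satisfy the assumptions and condition (d) of Theorem 4.1. Let $D_{t+1}=\Delta(D_t,A_t)$ be any deterministic finite automaton, and fix a recurrent class of the chain $(D_t,A_t)$. Then there are a perfect system and a function $d$ such that $(d(Z_t),A_t)$ is the stationary chain on that class.*

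Some hypothesis on the probabilities is needed for Theorem 4.1.

**PROPOSITION 4.4.** *If $|\Omega_\partial|\ge2$, all $P_{ab}$ are positive, and the off-diagonal entries are algebraically independent, then there is no perfect system.*

The main work is to construct a system from the local conditions. We reduce this to finding a linear relation between two operations on probability masses: splitting a mass along an input step, and merging two masses. Everything would be easy if masses could also be cut at will. The local conditions show that certain standard cuts can be imitated at a cost that is independent of their arithmetic complexity. Running the input for $L$ steps then turns one cut into exponentially many, which more than repays that cost.

## 5 Summary and Discussion

For irreducible Markov inputs with algebraic probabilities, we have determined when a deterministic network can consist entirely of exactly random units. The input must be random enough at every place of its number field, and nothing else is required. This is a general law for the influence of the periphery on the attainment of the upper bound.

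Two consequences bear on the link between Infomax and computation proposed by Wennekers & Ay (2005). First, when the criterion holds, the global maximizers can carry out any finite state computation in its recurrent regime. No single-unit recording can then distinguish one such computation from another, or from noise. Second, recurrence can be indispensable, as the periphery (5) shows.

The result concerns exact optimality. By Proposition 4.4, this occurs only on a null set of positive transition matrices. We make no claim about the size of the gap elsewhere, and arithmetic obstructions need not be visible in noisy tissue. We have not bounded the number of units, and our units may compute arbitrary functions of the previous state. It remains open whether threshold neurons or local learning rules can reach the maximum. Transcendental probabilities that satisfy algebraic relations are also not covered.

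## A Proofs

The *$\Pi$-values* of $x\in F$ are the numbers $\tau x$ for $\tau\in\Pi$. Let $F_+$ be the set of elements whose $\Pi$-values are all positive.

We use the following standard facts about Markov chains (see Parry & Tuncel, 1982). Fix $v$ and put $\Lambda=\ln\rho_v$, which is smooth and convex. Perron–Frobenius normalization of the matrix in (6) defines the *$s$-tilted chain*.

- It gives a path $w$ of length $L$ a probability within constant factors of $|R(w)|_v^s\,\rho_v(s)^{-L}$.
- Its entropy rate is $\Lambda(s)-s\Lambda'(s)$, and the mean of $\ln|R_{ab}|_v$ is $\Lambda'(s)$.
- The sum $\ln|R(w)|_v$ obeys the law of large numbers and the central limit theorem. Its mean and asymptotic variance both vanish only if $|R(\gamma)|_v=1$ for all cycles.

### A.1 Rescaling the periphery

**LEMMA A.1.** *Under (C1) there are $\phi_a\in F_+$ such that, on every edge, $r_{ab}=\phi_aR_{ab}/\phi_b$ either equals 1 or has all $\Pi$-values in $(0,1)$. It equals 1 on every edge if and only if (C0) holds.*

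PROOF. Call an edge *critical* if it lies on a cycle of weight 1. Fix $\tau\in\Pi$, and multiply $\tau R$ by $1+\varepsilon$ on the non-critical edges. For small $\varepsilon$, all cycles still have weight at most 1. Let $\phi^\tau_b$ be the largest modified weight of a path ending in $b$, the empty path included.

Then $\phi_a^\tau\,\tau R_{ab}/\phi_b^\tau$ is less than 1 on non-critical edges and at most 1 on critical ones. It equals 1 on the latter, since they lie on cycles of weight 1.

On each component of the critical graph, $\phi^\tau$ is therefore determined by its value at one base point, through multiplication by $\tau R(w)$ along critical paths $w$. Since $F$ is dense in $\mathbb R^\Pi$, we can approximate these base values for all $\tau$ at once by elements of $F$. Extend along critical paths. A close approximation preserves the strict inequalities. The last assertion holds because rescaling preserves cycle weights. ∎

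### A.2 Necessity of the local conditions

We prove that (c) implies (d). The law of a fair process is ergodic, so we may assume that the joint chain of automaton and input lives on one recurrent class $S$. Its stationary distribution $p$ then has entries in $F$.

A state $\omega\in S$ and an input path $w$ of length $L$, starting at the input component of $\omega$, determine the next $L$ outputs. Fairness means that

$$\sum_{(\omega,w)\mapsto y}p(\omega)R(w)=1\qquad\text{for all }y\in\mathbb Z_m^L. \tag{7}$$

For $\tau\in\Pi$, the vector $\tau p$ is the stationary distribution of an irreducible chain, so it is positive. Applying $\tau$ to (7) shows that $\tau R(w)$ is bounded over all paths. This gives (C1).

Suppose that (C0) fails. The matrix $r$ of Lemma A.1 has spectral radius $m$. It is dominated by the adjacency matrix and differs from it. Hence $\rho_v(0)>m$.

Let $v\notin\Pi$ and $s>0$, with $s<1$ if $v$ is infinite. The triangle inequality, or its ultrametric form, applied to (7) gives

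$$\sum_{|w|=L}\chi\big(|R(w)|_v\big)\ge c\,m^L$$

for some $c>0$. Here $\chi(x)=\min(1,x)$ for infinite $v$, and $\chi$ is the indicator of $[c,\infty)$ for finite $v$. In terms of the $s$-tilted chain and $X=|R(w)|_v$, this reads

$$(\rho_v(s)/m)^L\;\mathbb E\big[\chi(X)X^{-s}\big]\ge c'>0. \tag{8}$$

If all cycles have $|R(\gamma)|_v=1$, then $\rho_v(s)=\rho_v(0)>m$. Otherwise $|\ln X|\to\infty$ in probability. The function $\chi(x)x^{-s}$ is bounded and tends to zero at $0$ and at $\infty$. So the expectation in (8) tends to zero, which forces $\rho_v(s)>m$.

Finally, let $v\notin\Pi$ be infinite and $s=1$. All row sums of $|\tau R|$ are at least $m$, and one is larger because $\tau$ is not stochastic. Irreducibility gives $\rho_v(1)>m$. ∎

### A.3 From linear relations to networks

Assume (C1) and fix $r$ as in Lemma A.1. An *item* is a symbol $[a,x]$ with a state $a\in\Omega_\partial$ and a *size* $x\in F_+$. On the real vector space with the items as basis, define the linear map

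$$\mathsf S[a,x]=\frac1m\sum_{b:\,P_{ab}>0}[b,xr_{ab}].$$

Let $\mathcal C$ be the convex cone generated by the vectors

$$\mathsf S[a,x]-[a,x]\quad(\textit{splits}),\qquad [a,x+x']-[a,x]-[a,x']\quad(\textit{merges}).$$

Note that $\mathsf S^L\mathsf e-\mathsf e\in\mathcal C$ whenever $\mathsf e\ge0$.

The next lemma produces a state distribution that is returned unchanged and independent of the output. This idea is familiar from catalysis (Jonathan & Plenio, 1999; Fritz, 2017) and randomness recycling (Draper & Saad, 2026).

**LEMMA A.2.** *If a non-trivial non-negative combination of splits and merges vanishes, then (b) holds.*

PROOF. The generators have rational coordinates. We may therefore assume that all coefficients are integers, and that those of the splits are multiples of $m$. Some split occurs, because every merge has coordinate sum $-1$.

Let $Q$ be the multiset of split items $q=[a_q,x_q]$, with their coefficients divided by $m$ as multiplicities. The relation says that the merges transform the items $[b,x_qr_{a_qb}]$, for $q\in Q$ and edges $(a_q,b)$, into $m$ copies of $Q$.

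Perform the merges in increasing order of the real number $x+x'$. The count of any given item first rises and then falls to its final value, so it is never negative. Thus the merges can actually be carried out.

Label the $m$ copies of $Q$ by $y\in\mathbb Z_m$, and let $f(q,b)=(q',y)$ record where each item ends up. Then $a_{q'}=b$. The probability vector $\pi(q)\propto x_q\phi_{a_q}$ satisfies

$$\sum_{f(q,b)=(q',y)}\pi(q)P_{a_qb}=\frac{\pi(q')}m. \tag{9}$$

Put $(q_{t+1},y_{t+1})=f(q_t,A_t)$. By (9), the law $\pi(q)\,m^{-1}P_{a_qb}$ for $(q_t,y_t,A_t)$ is stationary. Under this law, $y_t$ is uniform and independent of $(q_t,A_t)$. Since $y_t$ does not enter the dynamics, it is jointly independent of $q_t$ and of all later variables.

If $m^{n-1}\ge|Q|$, choose an injection $c:Q\to\mathbb Z_m^n$ with $c_1=0$, and set

$$Z_t^\nu=y_t+c_\nu(q_t).$$

The vector $Z_t$ determines $(q_t,y_t)$, so $Z_{t+1}$ is a function of $(Z_t,A_t)$. Define the transitions arbitrarily outside the support. Each $Z_t^\nu$ is uniform and independent of $(Z^\nu_u)_{u>t}$, so every unit is fair. ∎

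Under (C0), all $r_{ab}$ on edges equal 1. The splits of the items $[a,1]$, with real coefficients $\mu_a/\phi_a$, then sum to zero. So (b) holds in this case.

### A.4 Cuts at bounded cost

From now on, assume (C1)–(C3) and that (C0) fails. Let $\theta\in[1/2,1)$ bound the $\Pi$-values of all $r_{ab}\ne1$.

Choose a finite set $\Sigma$ of places, containing the infinite ones, such that $2$, all non-zero $r_{ab}$ and all $\mu_a/\phi_a$ are units in the ring $\Gamma$ of $\Sigma$-integers. All sizes below lie in $\Gamma_+=\Gamma\cap F_+$. Put $\Sigma'=\Sigma\setminus\Pi$, and let $E=\prod_{v\in\Sigma'}F_v$ be the product of the completions.

The ring $\Gamma$ is a discrete cocompact subgroup of $E\times\mathbb R^\Pi$ (Weil, 1974, Ch. IV). Fix a bounded Borel fundamental domain and use it to round $(z,k,\dots,k)$ to a point $\sigma(z)\in\Gamma$. For a large fixed $k$, the map $\sigma:E\to\Gamma_+$ has two properties:

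- $\sigma(z)-z$ is bounded in $E$;
- the $\Pi$-values of $\sigma(z)$ lie in a fixed interval $[k_0,k_1]$ with $0<\theta k_1<k_0$.

Put $g_a=2^i\mu_a/\phi_a\in\Gamma_+$, with $i$ so large that all its $\Pi$-values exceed both $1$ and $10|\Sigma'|k_1$. Then $gr=mg$.

The *mass* of a vector is the element of $(F\otimes_{\mathbb Q}\mathbb R)^{\Omega_\partial}$ obtained by summing its sizes, with their coefficients, at each state. Merges have mass zero, and $\mathsf S$ multiplies mass by $r/m$. A *cut* is the negative of a merge. A *standard cut* is a vector

$$[a,ug_a]+[a,(1-u)g_a]-[a,g_a],\qquad u\in\Gamma\text{ with all $\Pi$-values in }(1/5,4/5).$$

**LEMMA A.3.** *There are a finite set $\mathcal E$ of items and a constant $C_0$ with the following property. For every standard cut $\mathsf c$ there is a vector $\delta$ of mass zero, supported on $\mathcal E$, with $\|\delta\|_1\le C_0$ and $\mathsf c+\delta\in\mathcal C$.*

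PROOF. For vectors depending on parameters, write $\mathsf u\rightsquigarrow\mathsf u'$ if $\mathsf u'-\mathsf u+\delta\in\mathcal C$ for some $\delta$ that is bounded and supported on a finite set, both uniformly in the parameters. This relation is transitive. It is preserved by sums, bounded positive multiples and averages. In particular, $\mathsf u\rightsquigarrow\mathsf u+\mathsf u'$ means the same as $0\rightsquigarrow\mathsf u'$.

For a compactly supported measure $\zeta$ on $E$, put
$$\langle a,\zeta\rangle=\int[a,\sigma(z)]\,d\zeta(z).$$
This is a finite sum, because bounded subsets of $\Gamma$ are finite.

*Step 1: Three rules.*

*Padding.* If $x'-x$ is zero or lies in a fixed bounded subset of $\Gamma_+$, then one merge gives $[a,x]\rightsquigarrow[a,x']$.

*Disposal.* Let $\lambda\in\Gamma_+$ be fixed, and let $\zeta\ge0$ have bounded total weight and be symmetric under $z\mapsto-z$. Then $\int[a,\lambda\sigma(z)]\,d\zeta\rightsquigarrow0$. Indeed, the items for $z$ and $-z$ merge into an item of bounded size.

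*Transport.* We have

$$[a,\sigma(z)]\rightsquigarrow\frac1m\sum_{b:\,P_{ab}>0}[b,\sigma(r_{ab}z)]. \tag{10}$$

To see this, split and then pad. The difference $\sigma(r_{ab}z)-r_{ab}\sigma(z)$ is zero if $r_{ab}=1$. Otherwise it is bounded and has $\Pi$-values at least $k_0-\theta k_1>0$.

*Step 2: Creating uniform distributions.* Fix $v\in\Sigma'$. Let $\beta_\varrho$ be normalized Haar measure on the ball of radius $\varrho$ in $F_v\subset E$. We claim that

$$0\rightsquigarrow\langle a,\beta_\varrho\rangle\qquad\text{for every }a,\text{ uniformly in }\varrho>0. \tag{11}$$

By transport, disposal and irreducibility, it suffices to prove this for one state.

*Case 1: $v$ is infinite, or some cycle has $|r(\gamma)|_v>1$.*

If $v$ is infinite, let $s$ minimize $\Lambda$ on $[0,1]$. Checking an interior minimum and the two endpoints gives

$$\Lambda(s)-s\Lambda'(s)+\min(0,\Lambda'(s))=\Lambda(s)>\ln m.$$

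If $v$ is finite, then $\Lambda(s)\to\infty$. Take $s$ slightly larger than the largest minimizer on $[0,\infty)$. Then $\Lambda'(s)>0$ and $\Lambda(s)-s\Lambda'(s)>\ln m$.

Take the typical paths of the $s$-tilted chain, and close them up at a state $a$ using boundedly many edges. Only polynomially many weights occur. So there is a family of $Mm^L$ cycles at $a$, of common length $L$ and weight $\lambda$, with the following property:

- for infinite $v$, the number $M\min(1,|\lambda|_v)$ is as large as we wish;
- for finite $v$, the number $M$ is as large as we wish, and $|\lambda|_v\ge1$.

Put $j=\lceil2/|\lambda|_v\rceil$ for infinite $v$, and $j=1$ for finite $v$. Fix such a family with $M\ge16j$. Since each $\tau P$ is stochastic, $M\,\tau\lambda\le1$ for all $\tau\in\Pi$.

Splitting $L$ times and disposing of all other paths gives

$$\langle a,\beta_\varrho\rangle\rightsquigarrow M\int[a,\lambda\sigma(z)]\,d\beta_\varrho(z). \tag{12}$$

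Let $z'$ have law $\beta_\varrho$. Independently, let $z$ have law $\beta_{\varrho/2}$ for infinite $v$, and $\beta_\varrho$ for finite $v$. Put $z''=z'/(j\lambda)-z$. The laws of $z$ and $z''$ are symmetric, and both are bounded by $4\beta_\varrho$.

Merge $j$ items of size $\lambda\sigma(z)$ with $j$ items of size $\lambda\sigma(z'')$. The result differs from $\sigma(z')$ by a bounded amount. Its $\Pi$-values are at most $k_1/8<k_0$, so it can be padded to $\sigma(z')$.

Since $M\ge16j$, the right side of (12) suffices to do this twice. The remaining measure is symmetric and can be disposed of. Hence $\langle a,\beta_\varrho\rangle\rightsquigarrow2\langle a,\beta_\varrho\rangle$, which is (11).

*Case 2: $v$ is finite and all cycles have $|r(\gamma)|_v\le1$.*

Let $\psi_b$ be the maximum of $|r(w)|_v$ over paths ending in $b$, the empty path included. Then $\psi_a|r_{ab}|_v\le\psi_b$. Let $B$ be the 0–1 matrix of *tight* edges, those where equality holds.

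The matrix with entries $(\psi_a|r_{ab}|_v/\psi_b)^s$ has spectral radius $\rho_v(s)$, and it tends to $B$ as $s\to\infty$. By (C3), the spectral radius $\rho$ of $B$ is at least $m$. Choose a non-zero $\xi\ge0$ with $\xi B=\rho\xi$, and put $\mathsf u=\sum_a\xi_a\langle a,\beta_{\varrho\psi_a}\rangle$. By (10),

$$\mathsf u\rightsquigarrow\frac\rho m\,\mathsf u+\frac1m\sum_{(a,b)\text{ not tight}}\xi_a\,\big\langle b,\beta_{\varrho\psi_a|r_{ab}|_v}\big\rangle.$$

The right side is $\mathsf u$ plus a non-zero surplus. Otherwise $\rho=m$ and every edge starting in the support of $\xi$ is tight. That support would then be closed under edges, so all edges would be tight. This gives $\rho_v(0)=m$, contrary to (C3). Disposing of all but one term of the surplus yields (11).

*Step 3: Standard cuts.* Let $x=ug_a$, and write $x_v$ for its image in $F_v\subset E$. For each $v\in\Sigma'$, choose $\varrho>|x|_v$ and let $z_v$ have law $\beta_\varrho$.

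The laws of $z_v$, $z_v$, $x_v-z_v$ and $-x_v-z_v$ add up to a symmetric measure that is bounded by a constant multiple of $\beta_{2\varrho}$. By (11) and disposal, we can create the corresponding items at state $a$. Merge them into two items of sizes

$$x_\pm=\sum_{v\in\Sigma'}\big(\sigma(z_v)+\sigma(\pm x_v-z_v)\big).$$

The differences $x_+-x$ and $x_-+x$ are bounded in $E$. Moreover, $\tau x_\pm\le2|\Sigma'|k_1<\tau g_a/5$ for all $\tau\in\Pi$. We can therefore pad $x_+$ to $x$, and $x_-$ to $g_a-x$. Since $[a,g_a]$ is a fixed item, $0\rightsquigarrow\mathsf c$.

*Step 4: Removing the mass.* We now have $\mathsf c+\delta\in\mathcal C$, with $\delta$ bounded and supported on a fixed finite set. The mass of $\delta$ lies in the linear space $\mathcal N$ spanned by the masses of splits.

Choose a $\mathbb Q$-basis $(\epsilon_h)$ of $F$ in $\Gamma$ such that all $g_a\pm\epsilon_h$ lie in $\Gamma_+$. The masses of the splits of the items $[a,g_a\pm\epsilon_h]$ span $\mathcal N$. They also sum to zero, because $gr=mg$. So a bounded non-negative combination of these finitely many splits cancels the mass of $\delta$. Add it to $\delta$. ∎

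### A.5 Multiplication of cuts

**LEMMA A.4.** *Let $\delta$ be an integer vector of mass zero with sizes in $\Gamma_+$, and let $\varepsilon>0$. There is a non-negative combination $\mathsf c$ of standard cuts, with total coefficient at most $\varepsilon$, such that $\delta-\mathsf c\in\mathcal C$.*

PROOF. All asymptotics refer to $L\to\infty$, with $\delta$ fixed.

*Step 1: Fillers.* Fix $\tau\in\Pi$ and apply the ergodic theorem to the stationary chain $\tau P$. For a typical path $w$ of length $L$, the number $\tau r(w)$ is exponentially small, since some edge has $r_{ab}\neq1$.

The ratio $\tau'r(w)/\tau r(w)$ is also exponentially small for every other $\tau'\in\Pi$. Indeed, $\tau P\ne\tau'P$ because the entries generate $F$, so the relative entropy rate between these chains is positive.

The probability of $w$ is comparable to $m^{-L}\tau r(w)$, and only polynomially many weights occur. Hence, for each end state $b$, there is a family of $Mm^L$ typical paths from one state $a$ to $b$, with a common weight $\lambda$, such that

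$$M\,\tau\lambda\ge L^{-C}. \tag{13}$$

Here $C$ is a fixed integer. In particular, $M$ is exponentially large.

Call $f_\tau=\lambda g_a$ a *filler* at $b$. It is a unit of $\Gamma$. As vectors in $\mathbb R^\Pi$, the fillers at $b$ are exponentially short, and their directions converge to the coordinate axes. For large $L$ they form a basis.

*Step 2: Supply and containers.* Let $T$ be an integer larger than all $\Pi$-values of the $g_a$ and of the sizes in $\delta$. Choose an integer vector $\mathsf e_0\ge0$, independent of $L$, such that

- $\mathsf e_0+\delta\ge\sum_a[a,T]$;
- all its sizes lie in $\Gamma_+$ and have $\Pi$-values at most $T$;
- its mass is a multiple of $g$.

To obtain it, start with the negative part of $\delta$ plus $\sum_a[a,T]$. Complete the mass at each state to a large common multiple of $g$, dividing the added mass into $2^h$ equal items for large $h$.

Put $N=L^{C+1}$ and $\mathsf e=\mathsf e_0+N\sum_a[a,g_a]$. Then $\mathsf S^L\mathsf e$ and $\mathsf e+\delta$ have the same mass.

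Fix a state $b$. Regard the part of $m^L\mathsf S^L\mathsf e$ at $b$ as a multiset, the *supply*. Regard the part of $m^L(\mathsf e+\delta)$ at $b$ as a multiset of *containers*. There are $Nm^L$ *bulk* containers of size $g_b$. There are $O(m^L)$ others, and at least $m^L$ of these have size $T$. We shall fill every container exactly, cutting only fillers.

By (13), we can reserve $m^L\lfloor L/\tau f_\tau\rfloor$ copies of each $f_\tau$ from the supply. Every $\Pi$-value of the total reserved size is $(1+o(1))Lm^L$.

Entrywise squaring strictly lowers the spectral radius of $\tau r$. So there is $\kappa<1$ such that

$$m^{-L}\sum_{|w|=L}(\tau r(w))^2=O(\kappa^L)\qquad\text{for all }\tau\in\Pi.$$

Call a supply item *heavy* if one of its $\Pi$-values exceeds $\kappa^{L/4}$. By Markov's inequality, there are $O(N\kappa^{L/2}m^L)=o(m^L)$ heavy items.

Put each unreserved heavy item into its own container of size $T$. Its size is $xr(w)$, with $x$ from a fixed finite set, and either $r(w)=1$ or all $\Pi$-values of $r(w)$ are at most $\theta$. Hence the gap in every non-bulk container is either zero or has all $\Pi$-values in a fixed compact subinterval of $(0,\infty)$.

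Distribute all other unreserved items over the bulk containers. Do this so that, for each size, the numbers of copies in any two containers differ by at most one. There are polynomially many sizes, so the $\Pi$-values of the bulk gaps differ from each other by exponentially small amounts.

All gaps together add up to the reserved size, and the non-bulk gaps contribute $O(m^L)$. It follows that every $\Pi$-value of every bulk gap is $(1+o(1))L/N$.

We are left with non-zero gaps $y_1,\dots,y_J\in\Gamma_+$, where $J=O(Nm^L)$. Their $\Pi$-values are at least a constant times $L/N$. For each gap, the ratios of its $\Pi$-values are bounded uniformly.

*Step 3: Closing the gaps.* Let $\mathcal L=\sum_\tau\mathbb Zf_\tau$. For each class $Y\in\Gamma/\mathcal L$ we can choose $u_\tau(Y)\in\Gamma$, with all $\Pi$-values in $(2/5,8/5)$, such that

$$\sum_\tau u_\tau(Y)f_\tau\equiv Y\pmod{\mathcal L}.$$

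Indeed, choose a representative whose real coordinates in the basis $(f_\tau)$ lie in $[1/2,3/2)$. Approximate all but one coordinate closely by dyadic rationals, and solve exactly for the last coefficient. It lies in $\Gamma$ because fillers are units, and all its $\Pi$-values are close to the last coordinate.

Put $Y_k=y_1+\dots+y_k$, so that $Y_J\equiv Y_0=0$. For each $k=1,\dots,J$ and each $\tau$, cut two copies of $f_\tau$, each into a first piece $\tfrac12u_\tau(Y_k)f_\tau$ and its complement. Give gap $k$ the first pieces from step $k$ and the complements from step $k-1$, counting cyclically. Their total size is

$$\sum_\tau\big(u_\tau(Y_k)+2-u_\tau(Y_{k-1})\big)f_\tau\equiv y_k\pmod{\mathcal L}.$$

So the remainder of gap $k$ lies in $\mathcal L$. The pieces are exponentially small, so the remainder still has positive $\Pi$-values with bounded ratios. It therefore lies in the positive cone of the fillers, and whole fillers close it exactly. By conservation of mass and linear independence, precisely the reserved fillers have been used.

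*Step 4: Accounting.* Do this at every state and divide by $m^L$. We obtain a combination $\mathsf c'$ of cuts of fillers, with total coefficient $O(N)$, such that

$$\mathsf e+\delta-\mathsf S^L\mathsf e-\mathsf c'\in\mathcal C. \tag{14}$$

Applying $\mathsf S^L$ to a standard cut of $[a,g_a]$ gives a non-negative combination of cuts. Among them is the cut of the filler $[b,\lambda g_a]$ in the same ratio, with coefficient at least $M$.

Since all the numbers $M$ are exponentially large, there is a combination $\mathsf c$ of standard cuts, with total coefficient $o(1)$, such that $\mathsf S^L\mathsf c-\mathsf c'$ is a non-negative combination of cuts. Negatives of cuts are merges, and $\mathsf e+\mathsf c\ge0$ for large $L$. Thus

$$\mathsf c'-\mathsf S^L\mathsf c\in\mathcal C,\qquad \mathsf S^L(\mathsf e+\mathsf c)-(\mathsf e+\mathsf c)\in\mathcal C.$$

Adding these two vectors to (14) gives $\delta-\mathsf c\in\mathcal C$. ∎

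### A.6 Proofs of the main statements

PROOF OF THEOREM 4.1. The implications (b)⇒(a)⇒(c) are immediate. Section A.2 proves (c)⇒(d), and section A.3 proves that (C0) implies (b).

In the remaining case, let $\mathcal Z$ be the space of vectors of mass zero supported on the set $\mathcal E$ of Lemma A.3. Enlarge $\mathcal E$, if necessary, so that $\mathcal Z\ne0$. This finite-dimensional space is defined by rational equations.

Let $\delta\in\mathcal Z$ be an integer vector, and let $\varepsilon>0$. Lemma A.4 gives $\mathsf c$ with $\delta-\mathsf c\in\mathcal C$. Lemma A.3 gives $\delta'\in\mathcal Z$ with $\mathsf c+\delta'\in\mathcal C$ and $\|\delta'\|_1\le C_0\varepsilon$. Hence $\delta+\delta'\in\mathcal C\cap\mathcal Z$.

The convex cone $\mathcal C\cap\mathcal Z$ is therefore dense in $\mathcal Z$, and so equals $\mathcal Z$. In particular, it contains a non-zero vector and its negative. Their sum is a non-trivial vanishing combination, and Lemma A.2 gives (b).

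For rational $P$, conditions (C0) and (C1) need only be checked on simple cycles, and (C2) is void. At primes dividing no numerator or denominator of a non-zero entry of $R$, condition (C3) reduces to $\rho_v(0)>m$. At each remaining prime $\ell$, the non-zero entries of the matrix in (6) are integer powers of $t=\ell^s$. Then (C3) says that for every $t\ge1$, some positive vector is mapped to more than $m$ times itself in every coordinate. This is a first-order sentence over the real field, so it is decidable by Tarski's theorem. ∎

PROOF OF COROLLARY 4.2. Condition (C1) is (i), and $\rho_\ell(s)=\sum_b|2c_b/D|_\ell^s$. If $D$ is odd, then $\rho_2(s)\to0$. If $\ell$ divides all but one of the $c_b$, then $\ell\nmid D$, and the limit of $\rho_\ell(s)$ is at most 1. So (C3) implies (ii) and (iii).

Conversely, (ii) and (iii) ensure that at least two terms of the sum are at least 1. This gives (C3) if there are three or more symbols. With fewer symbols, (i) forces a fair coin. That is the case (C0), and it satisfies (i)–(iii). ∎

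PROOF OF COROLLARY 4.3. The chosen class is itself an irreducible Markov chain with the same non-zero transition probabilities. Its paths from any state correspond bijectively, with equal weights, to the input paths from the underlying peripheral state. So $F$, $\Pi$ and all $\rho_v(s)$ are unchanged, and its cycles project to cycles of equal weight. It therefore satisfies (d).

Apply the construction of Lemma A.2 to this chain. The state $q_t$ records $(D_{t-1},A_{t-1})$ and hence determines $D_t$. The resulting network thus needs only $A_t$ as its input, and $D_t$ is a function of $Z_t$. ∎

PROOF OF PROPOSITION 4.4. A perfect system would give the identities (7). These are identities between rational functions, over $\mathbb Q$, of the off-diagonal entries of $P$. By algebraic independence, they would hold for every positive stochastic matrix, with the same automaton and the same recurrent class. A positive rational matrix with $P_{aa}>1/m$ then contradicts section A.2. ∎
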